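# Arctangent Smoothing for Unsolvable Complementarity Problems: Least Residuals and Sufficient Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Li based a smoothing Newton method for complementarity problems on the integral of the arctangent. We ask what this smoothing function computes when the problem has no solution. For every continuously differentiable $P_0$ function, the smoothing equation has exactly one solution for each parameter $\epsilon>0$. If the function is also $P_*(\kappa)$, the maximum norm of the natural residual along these solutions tends to its global infimum. For a linear problem with a sufficient matrix, the residual vector converges at the rate $O(\epsilon\ln(1/\epsilon))$ to the unique strict Chebyshev residual, which minimizes the largest absolute component, then the second largest, and so on. Among $P_0$-matrices, this convergence holds for all constant vectors and all sign changes of the variables only if the matrix is sufficient. Optimality in the maximum norm alone characterizes row sufficient matrices in the same way.

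**Key words.** complementarity problem, smoothing Newton method, infeasibility, strict Chebyshev approximation, sufficient matrix

## 1 Introduction

Let $F:R^n\to R^n$ be continuously differentiable. The complementarity problem NCP(F) asks for $x\ge0$ with $F(x)\ge0$ and $x^TF(x)=0$. Equivalently, the natural residual
$$H(x)=\min\{x,F(x)\}$$
must vanish. When $F(x)=Mx+q$ we write LCP$(M,q)$. A smoothing method replaces $H$ by
$$G_i(x,\epsilon)=\tfrac12\big(x_i+F_i(x)-\psi_\epsilon(x_i-F_i(x))\big),\tag{1.1}$$
where $\psi_\epsilon$ is a smooth approximation of the absolute value. It then solves $G(x,\epsilon)=0$ approximately while $\epsilon\downarrow0$.

The standard smoothing functions satisfy $\|G-H\|=O(\epsilon)$ uniformly in $x$ (see [3, 4]). With them, the smoothing equation has no solution for small $\epsilon$ once $\inf\|H\|>0$. Boundedness of the iterates is usually derived from solvability, often with a bounded solution set (see e.g. [13, 14, 21]). Li and Li [16] used a different function, which they credit to Li, Wu and Zhang:
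$$\psi_\epsilon(t)=\frac2\pi\int_0^t\arctan\frac s\epsilon\,ds=\frac{2t}\pi\arctan\frac t\epsilon-\frac\epsilon\pi\ln\Big(1+\frac{t^2}{\epsilon^2}\Big).\tag{1.2}$$
Its error grows logarithmically in $|t|$. We shall see that this keeps the smoothing equation solvable for every $P_0$ function. It therefore makes sense to ask: *what does the smoothing equation compute when NCP(F) has no solution?*

For other methods, such questions have been answered under convexity or monotonicity. Convergence to the least Euclidean residual goes back to Pazy [19]. Chiche and Gilbert [5] and Dai and Zhang [9] showed that the augmented Lagrangian method finds the least shift making a convex program feasible. Lexicographic limits occur in $\ell_p$ approximation as $p\to\infty$ (Descloux [10]) and in the exponential penalty method for linear programs (Cominetti and San Martín [6]). Beyond monotonicity, Lemke's method on Eaves' class $L$ [12] and recent algorithms for sufficient matrices [11, 17] solve the problem or report infeasibility. For row sufficient matrices one can also compute a least shift by a separate linear program. We know of no earlier result in which a smoothing or regularization path itself reaches the least residual on these non-monotone classes. Tikhonov regularization fails to do so already for a $2\times2$ sufficient matrix (Section 5).

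We prove the following for the function (1.2), with no solvability assumption.

- For $P_*(\kappa)$ functions, $\|H\|_\infty$ tends to its infimum along the smoothing path. The error bound is logarithmic in $\kappa$ (Theorem 3.3).
- For sufficient matrices, $H$ tends to the strict Chebyshev residual, with a global error bound whose constant depends only on $M$ (Theorem 4.3 and Lemma 4.6).
- For a fixed $P_0$-matrix, all inexact smoothing sequences minimize $\|H\|_\infty$ in the limit for all $q$ if and only if the matrix is in Eaves' class. A variant of that class governs strict Chebyshev optimality (Theorem 4.4).
- Among $P_0$-matrices, these two kinds of optimality of the exact path, required for all $q$ and all sign changes, characterize row sufficient and sufficient matrices respectively (Theorem 4.7).

These statements concern residuals. The iterates diverge when the problem is unsolvable, and we claim no bound on the number of Newton steps.

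Section 2 estimates the smoothing error. Section 3 gives the method and treats nonlinear problems. Section 4 treats linear problems, and Section 5 shows why the logarithm in (1.2) matters. Throughout, $\|\cdot\|$ is the maximum norm, $\mathbf 1_J$ is the indicator vector of $J$, and $u^\pm=\max\{\pm u,0\}$.

## 2 Properties of the Smoothing Function

Put $\omega_\epsilon(t)=\frac12(|t|-\psi_\epsilon(t))$, an even function. Writing $t=t(x)=x-F(x)$, we have
$$x=H(x)+t^+,\qquad F(x)=H(x)+t^-,\qquad G_i(x,\epsilon)=H_i(x)+\omega_\epsilon(t_i).\tag{2.1}$$

**Proposition 2.1** *The function $\omega_\epsilon$ is strictly increasing on $[0,\infty)$. For $s\ge0$,*
$$\frac\epsilon\pi\ln\Big(1+\frac s\epsilon\Big)\le\omega_\epsilon(s)\le\frac\epsilon\pi\Big(1+\ln\Big(1+\frac s\epsilon\Big)\Big),\qquad \omega_\epsilon(s)\le\frac s2.\tag{2.2}$$
*For $0<s\le T$,*
$$\omega_\epsilon(T)-\omega_\epsilon(s)\le\frac\epsilon\pi\ln\frac Ts.\tag{2.3}$$

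**Proof** For $s>0$ we have $\pi\omega_\epsilon'(s)=\arctan(\epsilon/s)$, which lies between $\epsilon/(s+\epsilon)$ and $\min\{\epsilon/s,\pi/2\}$. Integration gives every assertion except the logarithmic upper bound in (2.2). That bound follows from
$$\pi\omega_\epsilon(s)=s\arctan(\epsilon/s)+\tfrac\epsilon2\ln(1+s^2/\epsilon^2).\qquad\square$$

The lower bound shows that the $O(\epsilon)$ estimate in [16, Proposition 2.2(ii)] needs an extra factor $\ln(1/\epsilon)$. We use none of the convergence results of [16].

## 3 A Smoothing Newton Method for NCP(F)

**Definition 3.1** *For $x,z\in R^n$ let $p_i=(x_i-z_i)(F_i(x)-F_i(z))$. We call $F$ a $P_0$ function if, whenever $x\ne z$, some $i$ has $x_i\ne z_i$ and $p_i\ge0$. We call it a $P_*(\kappa)$ function, $\kappa\ge0$, if always $\sum_ip_i^-\le(1+4\kappa)\sum_ip_i^+$. A sequence $(x^k,\epsilon_k)$ is a smoothing sequence if $\epsilon_k\downarrow0$ and $G(x^k,\epsilon_k)\to0$.*

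Monotone functions are $P_*(0)$, and every $P_*(\kappa)$ function is $P_0$. The next lemma is of the type of the Sandberg–Willson theorem [20]. Its properness argument follows Facchinei and Kanzow [13].

**Lemma 3.2** *If $F$ is a $P_0$ function, then $G(\cdot,\epsilon)$ is a diffeomorphism of $R^n$ for every $\epsilon>0$.*

**Proof** We have $2G'_x=(I-D)+(I+D)F'(x)$, where $D$ is diagonal with entries in $(-1,1)$. Since $F'(x)$ is a $P_0$-matrix [18], $G'_x$ is nonsingular. By Hadamard's theorem it remains to prove properness.

Let $\|x^k\|\to\infty$. Pass to a subsequence on which each coordinate is bounded or tends to $\pm\infty$. Obtain $z^k$ from $x^k$ by setting the unbounded coordinates to zero, so that $\|F(z^k)\|\le C$. Along a further subsequence, a fixed unbounded coordinate $i$ satisfies $x_i^k(F_i(x^k)-F_i(z^k))\ge0$.

The right side of (1.1) is increasing in $F_i$. If $x_i^k\to+\infty$, then $F_i(x^k)\ge-C$, and so $G_i\ge-C+\omega_\epsilon(x_i^k+C)\to+\infty$. If $x_i^k\to-\infty$, then $F_i(x^k)\le C$, and so $G_i\le x_i^k+\frac12(C-x_i^k)\to-\infty$. □

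We call the unique zero $x(\epsilon)$ of $G(\cdot,\epsilon)$ the *smoothing path*. It can be followed by the following method, which is simpler than the hybrid scheme of [16]. Let $\theta_k(z)=\frac12\|G(z,\epsilon_k)\|_2^2$.

**Algorithm 1**

**Step 0** Choose $\rho\in(0,1)$, $\sigma\in(0,\frac12)$, $\beta>0$, $\epsilon_0>0$ and $z\in R^n$. Set $k:=0$.

**Step 1** While $\|G(z,\epsilon_k)\|>\beta\epsilon_k$, solve $G(z,\epsilon_k)+G'_x(z,\epsilon_k)d=0$ and replace $z$ by $z+\rho^ld$. Here $l\ge0$ is the least integer with $\theta_k(z+\rho^ld)\le(1-2\sigma\rho^l)\theta_k(z)$.

**Step 2** Set $x^k=z$, $\epsilon_{k+1}=\epsilon_k/2$ and $k:=k+1$. Go to Step 1.

**Remark** For a $P_0$ function, Step 1 always ends. By Lemma 3.2 its iterates lie in a compact level set, on which the Newton directions are bounded. While $\theta_k$ stays away from zero, uniform continuity of $\nabla\theta_k$ on bounded sets keeps the step lengths away from zero. Hence $\theta_k$ decreases geometrically until the loop stops, and Algorithm 1 generates a smoothing sequence.

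**Theorem 3.3** *Let $F$ be a $P_*(\kappa)$ function. For all $x,z\in R^n$ and $\epsilon>0$,*
$$\|H(x)\|\le\|H(z)\|+2\|G(x,\epsilon)\|+\frac\epsilon\pi\ln\Big(70n(1+4\kappa)\Big(1+\frac\Lambda\epsilon\Big)^2\Big),\tag{3.1}$$
*where $\Lambda=\|H(z)\|+\|z-F(z)\|+\|G(x,\epsilon)\|$. Consequently $\|H(x^k)\|\to\inf_z\|H(z)\|$ along every smoothing sequence, whether or not the infimum is attained.*

**Proof** Put
$$K=n(1+4\kappa),\qquad h=\|H(z)\|+\|G(x,\epsilon)\|,\qquad s_i=|t_i(x)|,\qquad T=\max_i s_i,$$
and define $\mu$ by $\omega_\epsilon(T)=h+\epsilon\mu/\pi$. Since $\|H(x)\|\le\|G(x,\epsilon)\|+\omega_\epsilon(T)$, it suffices to show $\mu\le\ln(70K(1+\Lambda/\epsilon)^2)$. This is clear if $\mu\le2+\ln K$, and it follows from (2.2) if $T\le4\Lambda$. So assume $\mu>2+\ln K$ and $T>4\Lambda$.

Let $e_i=H_i(z)-H_i(x)$, so that $|e_i-\omega_\epsilon(s_i)|\le h$. By (2.1), $p_i=u_iv_i$, where
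$$u_i=s_i-e_i-\zeta_i,\qquad v_i=-e_i-\xi_i,$$
and $\zeta_i,\xi_i$ are $t_i^+(z),t_i^-(z)$ in some order. Hence
$$s_i/2-\Lambda\le u_i\le s_i+h,\qquad -s_i/2-\Lambda\le v_i\le h-\omega_\epsilon(s_i).$$
At an index with $s_j=T$, this gives $-p_j\ge\epsilon\mu T/(4\pi)$.

We now bound the positive products. If $u_i,v_i<0$, then $s_i<2\Lambda$ and $p_i\le2\Lambda^2$. If $u_i,v_i>0$, then $p_i\le s_iv_i+h^2$. When $s_i>0$, inequality (2.3) gives
$$s_iv_i\le\frac\epsilon\pi s_i\Big(\ln\frac T{s_i}-\mu\Big)\le\frac\epsilon\pi Te^{-\mu-1}.$$
The $P_*(\kappa)$ property therefore yields
$$\frac{\epsilon\mu T}{4\pi}\le K\Big(\frac\epsilon\pi Te^{-\mu-1}+2\Lambda^2\Big).$$
Since $\mu>2$ and $Ke^{-\mu-1}<\frac14$, we obtain $T\le8\pi K\Lambda^2/\epsilon$. Now (2.2) and $8\pi e<70$ prove (3.1). For the last assertion, fix $z$, let $k\to\infty$, and take the infimum over $z$. □

Sufficient matrices are exactly the matrices that are $P_*(\kappa)$ for some $\kappa$ [22]. For a rational sufficient matrix of bit length $\ell$ one can take $\kappa\le2^{O(\ell)}$ [11]. The contribution of $\kappa$ to (3.1) is then only $O(\epsilon\ell)$.

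## 4 The Linear Complementarity Problem

Let $F(x)=Mx+q$ and $m=1+\|M\|$, and let $\mathcal H(q)=H(R^n)$ be the set of residuals. By (2.1), $r\in\mathcal H(q)$ if and only if
$$q+(M-I)r=t^--Mt^+\quad\text{for some }t\in R^n.\tag{4.1}$$
The right sides form a finite union of polyhedral cones, so $\{(q,r):r\in\mathcal H(q)\}$ is closed.

We call $r\in\mathcal H(q)$ a *strict Chebyshev residual* if the vector $|r|$, sorted in nonincreasing order, is lexicographically least over $\mathcal H(q)$. In particular, such an $r$ minimizes $\|r\|$.

**Definition 4.1** *A ray is a vector $a\ge0$, $a\ne0$, with $b=Ma\ge0$ and $a^Tb=0$. A certificate is a vector $y\ge0$, $y\ne0$, with $w=-M^Ty\ge0$. We write $M\in L_2$ if every ray has a certificate with*
$$\operatorname{supp}y\subseteq\operatorname{supp}a,\qquad\operatorname{supp}w\subseteq\operatorname{supp}b.$$
*We write $M\in L_2^=$ if both inclusions can always be made equalities.*

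The class $L_2$ is due to Eaves [12], and a $P_0$-matrix lies in it exactly when it lies in his class $L$. Every certificate satisfies $y^TF(x)+w^Tx=q^Ty$ for all $x$. With $c=y+w$, this reads
$$c^TH(x)=q^Ty-y^Tt^--w^Tt^+\le q^Ty.\tag{4.2}$$

The idea of the analysis is as follows. Components of $t$ of comparable size have almost equal residuals, by (2.3). A large gap between the sizes of the components produces a ray.

**Lemma 4.2** *For every matrix $M$ there is a constant $\gamma_0$ with the following property. For all $q$, $x$ and $\epsilon>0$, with $t=t(x)$, there is a vector $\hat r\le0$ such that:*

*(i) each nonempty set $J=\{i:\hat r_i\le-\lambda\}$, $\lambda>0$, equals $\operatorname{supp}a\cup\operatorname{supp}Ma$ for a ray $a$, with $t_i>0$ on $\operatorname{supp}a$ and $t_i<0$ on $\operatorname{supp}Ma$;*

*(ii) $\displaystyle\|H(x)-\hat r\|\le\|G(x,\epsilon)\|+\gamma_0\epsilon+\frac\epsilon\pi\ln\Big(1+\frac{\|q\|+\|H(x)\|}\epsilon\Big)$.*

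**Proof** For disjoint index sets $A,B$, consider the linear map $(u,v)\mapsto v-Mu$ on the pairs with $\operatorname{supp}u\subseteq A$ and $\operatorname{supp}v\subseteq B$. There is a constant $C$, valid for all $A,B$, such that each such pair is within distance $C\|v-Mu\|$ of the kernel of this map. Put $\Gamma=\max\{2,2Cm\}$ and $f=\|q\|+\|H(x)\|+\epsilon$.

Suppose that $s\ge f$, that no $|t_i|$ lies in $(s,\Gamma s]$, and that $J=\{i:|t_i|>\Gamma s\}$ is nonempty. Obtain $(u,v)$ from $(t^+,t^-)$ by setting the entries outside $J$ to zero. By (4.1),
$$\|v-Mu\|\le mf+ms\le2ms.$$
Thus some pair $(a,Ma)$, supported within the supports of $(u,v)$, is within distance $\Gamma s$ of $(u,v)$. The nonzero entries of $(u,v)$ exceed $\Gamma s$. Hence $(a,Ma)$ is nonnegative with exactly the same supports, and $a$ is a ray as in (i).

Now list $f$ and all $|t_i|>f$ in increasing order. Cut the list wherever the ratio of consecutive entries exceeds $\Gamma$. Set $\hat r_i=0$ if $|t_i|\le f$ or if $|t_i|$ lies in the block containing $f$. On every other block set $\hat r_i=-\omega_\epsilon(T)$, where $T$ is the largest entry of that block.

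Each set $J$ in (i) consists of the indices above a cut, so (i) holds. If $\hat r_i<0$, then (2.3) gives $|H_i-\hat r_i|\le|G_i|+\frac\epsilon\pi n\ln\Gamma$. If $\hat r_i=0$, then $|t_i|\le\Gamma^nf$, and (2.2) gives
$$|H_i|\le|G_i|+\frac\epsilon\pi\Big(1+\ln(2\Gamma^n)+\ln\frac f\epsilon\Big).$$
This proves (ii). □

**Theorem 4.3** *Let $M$ be a $P_0$-matrix, and write $E=\|G(x,\epsilon)\|+\epsilon\ln(e+\|q\|/\epsilon)$. In both parts below, $\gamma$ depends only on $M$, and the bound holds for all $q$, $x$ and $\epsilon>0$.*

*(i) If $M\in L_2$, then $\|H(x)\|\le\min_z\|H(z)\|+\gamma E$.*

*(ii) If $M\in L_2^=$, then each $q$ has a unique strict Chebyshev residual $r^*(q)$. The map $r^*$ is globally Lipschitz, and*
$$\|H(x)-r^*(q)\|\le\gamma E.$$

**Proof** For each of the finitely many pairs $(\operatorname{supp}a,\operatorname{supp}Ma)$ of rays, fix one certificate as in Definition 4.1, with equal supports in part (ii). Normalize it so that $\sum_ic_i=1$; then $\|y\|_1\le1$. Let $c_0\in(0,1]$ be a lower bound for the positive entries of these vectors $c$.

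Take $\hat r$ from Lemma 4.2 and put
$$\eta=\|H(x)-\hat r\|,\qquad\hat q=q+(M-I)(H(x)-\hat r).$$
Then $\|\hat q-q\|\le m\eta$. For LCP$(M,\hat q)$, the point $t^++\hat r$ has residual $\hat r$ and the same vector $t$. By Lemma 4.2(i) and (4.2), the certificate attached to any nonempty level set of $\hat r$ satisfies
$$c^T\hat r=\hat q^Ty.\tag{4.3}$$

(i) If $\hat r\ne0$, use the level $\lambda=\|\hat r\|$. Then $c^T\hat r=-\|\hat r\|$, and for every $z$,
$$-\|H(z)\|\le c^TH(z)\le q^Ty\le-\|\hat r\|+m\eta.$$
Hence
$$\|H(x)\|\le\|H(z)\|+(m+1)\eta,\tag{4.4}$$
which also holds if $\hat r=0$. Taking $z=0$ gives $\|H(x)\|\le\|q\|+(m+1)\eta$. So the logarithm in Lemma 4.2(ii) is at most
$$\ln(m+1)+\ln(1+\|q\|/\epsilon)+\eta/\epsilon.$$
Since $1/\pi<1$, the resulting term $\eta/\pi$ can be absorbed on the left. We get
$$\eta\le\gamma_1E,\tag{4.5}$$
with $\gamma_1$ depending only on $M$. Together with (4.4), this proves (i).

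(ii) Call a pair $(q,r)$ *balanced* if $r\in\mathcal H(q)$, $r\le0$, and each nonempty set $\{i:r_i\le-\lambda\}$, $\lambda>0$, is the support of one of the fixed vectors $c$ with $c^Tr=q^Ty$. This is modelled on Kohlberg's criterion for the nucleolus [15]. By (4.3), the pair $(\hat q,\hat r)$ is balanced. We proceed in three steps.

*Step 1. If $(q,r)$ is balanced, then $r$ is the unique strict Chebyshev residual.* Let $r'\in\mathcal H(q)$ with $r'\ne r$. Put $D=\{i:r_i'\ne r_i\}$ and $\lambda=\max_D|r_i|$. It suffices to show $\max_D|r_i'|>\lambda$, because the entries outside $D$ are common to both vectors. This is clear if $\lambda=0$. Otherwise, the certificate at level $\lambda$ satisfies $c^T(r'-r)\le0$ by (4.2), and its support meets $D$. So some $i\in D\cap\operatorname{supp}c$ has $r_i'<r_i=-\lambda$.

*Step 2. If $(q,r)$ and $(q',r')$ are balanced, then $\|r-r'\|\le\Theta^n\|q-q'\|$, where $\Theta=2/c_0$.* Put $d=\|q-q'\|$. By Step 1 we may assume $d>0$. Suppose the inequality fails. Then at most $n-1$ of the numbers $|r_i-r_i'|$ lie in the $n$ intervals $(\Theta^jd,\Theta^{j+1}d]$, $0\le j<n$. So one interval $(s,\Theta s]$, with $s\ge d$, contains none of them, and
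$$D=\{i:|r_i-r_i'|>\Theta s\}\ne\emptyset.$$
Let $-\lambda<0$ be the least of the numbers $r_i,r_i'$ with $i\in D$. By symmetry, assume that it is an entry of $r$.

Take the certificate of $(q,r)$ at level $\lambda$. Its support meets $D$. For $i\in D\cap\operatorname{supp}c$ we have $r_i\le-\lambda\le r_i'$, so $r_i'-r_i>\Theta s$. Hence $c^T(r'-r)>c_0\Theta s-s=s$. But (4.2) gives $c^T(r'-r)\le(q'-q)^Ty\le d\le s$, a contradiction.

*Step 3. Every $q$ belongs to a balanced pair.* The set of balanced pairs is closed. Indeed, the relation $r\in\mathcal H(q)$ is closed, and there are finitely many fixed certificates. Moreover, if $r^k\to r$, each level set $\{r_i\le-\lambda\}$ equals $\{r_i^k\le-\lambda'\}$ for a fixed $\lambda'$ slightly below $\lambda$ and all large $k$.

Apply the construction above to $x(\epsilon)$ and let $\epsilon\downarrow0$. By (4.5), $\hat q\to q$. By Step 2, $\hat r$ converges, and its limit forms a balanced pair with $q$.

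These steps define $r^*$ and show that it is Lipschitz. Finally $\hat r=r^*(\hat q)$, so
$$\|H(x)-r^*(q)\|\le(1+m\Theta^n)\eta,$$
and (4.5) completes the proof. □

The logarithmic factor in (ii) cannot be removed. For $n=1$, $M=1$ and $q>0$, we have $r^*=0$ and $H(x(\epsilon))=-\omega_\epsilon(q)$. The next theorem shows that the two matrix classes cannot be enlarged within $P_0$ either.

**Theorem 4.4** *Let $M$ be a $P_0$-matrix.*

*(i) $\|H(x^k)\|\to\min\|H\|$ for every $q$ and every smoothing sequence if and only if $M\in L_2$.*

*(ii) $H(x^k)$ tends to a strict Chebyshev residual for every $q$ and every smoothing sequence if and only if $M\in L_2^=$.*

*Both statements remain true if only sequences with $G(x^k,\epsilon_k)=O(\epsilon_k)$ are admitted.*

**Proof** Sufficiency follows from Theorem 4.3. For necessity, let $a$ be a ray. Put $A=\operatorname{supp}a$, $B=\operatorname{supp}Ma$, $J=A\cup B$, and
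$$q=(M-I)\mathbf 1_J,\qquad x^k=\epsilon_ke^{\pi/\epsilon_k}a-\mathbf 1_J.$$
Then $H(x^k)=-\mathbf 1_J$, and (2.2) gives $G(x^k,\epsilon_k)=O(\epsilon_k)$.

For a vector $d$ and small $\tau>0$, the point $z=a-\mathbf 1_J+\tau d$ satisfies
$$H_i(z)=\begin{cases}-1+\tau(Md)_i,&i\in A,\\-1+\tau d_i,&i\in B,\\O(\tau),&i\notin J.\end{cases}$$
If $a$ has no certificate with supports contained in $A$ and $B$, Gordan's theorem gives $d$ with $(Md)_A>0$ and $d_B>0$. Then $\|H(z)\|<1$.

If $a$ has no certificate with supports equal to $A$ and $B$, Stiemke's theorem gives $d$ with $((Md)_A,d_B)$ nonnegative and nonzero. Then $\|H(z)\|\le1$, and fewer than $|J|$ entries of $H(z)$ have modulus one. So $-\mathbf 1_J$ is not a strict Chebyshev residual. □

We now turn to sufficient matrices. A matrix $M$ is *column sufficient* if $u_i(Mu)_i\le0$ for all $i$ forces all these products to vanish. It is *row sufficient* if $M^T$ is column sufficient, and *sufficient* if both hold. Each of these classes is contained in $P_0$ [8].

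A principal pivot on a nonsingular principal submatrix exchanges $a_i$ with $(Ma)_i$ for the indices $i$ of that submatrix. It exchanges $y_i$ with $(-M^Ty)_i$ in the same way. It therefore transforms rays and certificates correspondingly. It also preserves $P_0$ and both kinds of sufficiency [8]. The following is a form of the criterion of Cottle and Guu [7].

**Lemma 4.5** *A $P_0$-matrix is column sufficient if and only if no principal pivot transform $N$, including the matrix itself, has indices with $n_{kk}=n_{kj}=0\ne n_{jk}$. It is row sufficient if and only if none has indices with $n_{kk}=n_{jk}=0\ne n_{kj}$.*

**Proof** By transposition it suffices to treat columns. Given such indices, the vector $u=e_k-\tau\operatorname{sgn}(n_{jk})e_j$ violates column sufficiency for small $\tau>0$.

Conversely, among all transforms $N$ and all violating vectors $u$, choose $u$ with smallest support. The $P_0$ property gives $k$ with $u_k\ne0=(Nu)_k$. Then $n_{kk}=0$, since otherwise a pivot on $k$ would shrink the support. Some $j\in\operatorname{supp}u$ has $n_{jk}\ne0$, since otherwise $u_k$ could be set to zero. Finally $n_{kj}=0$, since otherwise a pivot on $\{j,k\}$ would shrink the support. □

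The first inclusion in the next lemma is due to Adler, Cottle and Verma [1, 2], who also characterized row sufficiency through sign changes and the class $L$. One short argument gives both inclusions.

**Lemma 4.6** *Row sufficient matrices belong to $L_2$, and sufficient matrices belong to $L_2^=$.*

**Proof** Let $M$ be row sufficient and let $a$ be a ray. Pass to a transform in which $A=\operatorname{supp}a$ is smallest, and put $B=\operatorname{supp}Ma$.

For $k\in A$ we have $m_{kk}=0$, since otherwise a pivot on $k$ would shrink $A$. If $j\notin B$ and $m_{kj}\ne0$, then $m_{jk}\ne0$ by Lemma 4.5, and a pivot on $\{j,k\}$ would shrink $A$. Hence the rows indexed by $A$ vanish outside the block $Q=M_{AB}$.

Let $d\ge0$ be supported in $B$, and put $u=a-\tau d$ with $\tau>0$ small. The product $u_i(Mu)_i$ equals $-\tau a_i(Qd_B)_i$ on $A$, is negative on $\operatorname{supp}d$, and vanishes elsewhere.

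The $P_0$ property therefore excludes $Qd_B>0$. By Ville's theorem there is $y_A\ge0$, $y_A\ne0$, with $Q^Ty_A\le0$.

If $M$ is also column sufficient, then $Qd_B\ge0$ is excluded for $d\ne0$. Gordan's theorem then gives $y_A>0$ with $Q^Ty_A<0$. In each case, extending $y_A$ by zeros gives the required certificate. □

We can now characterize sufficiency by the exact path. Below, $S$ denotes a diagonal matrix with diagonal entries $\pm1$. Replacing $M$ by $SMS$ amounts to posing the problem on another orthant.

**Theorem 4.7** *Let $M$ be a $P_0$-matrix, and let $x(\epsilon)$ be the smoothing path of LCP$(SMS,q)$.*

*(i) $M$ is row sufficient if and only if $\|H(x(\epsilon))\|\to\min\|H\|$ for all $S$ and $q$.*

*(ii) $M$ is sufficient if and only if $H(x(\epsilon))$ tends to a strict Chebyshev residual for all $S$ and $q$.*

**Proof** Both classes are invariant under $M\mapsto SMS$. So the forward implications follow from Lemma 4.6 and Theorem 4.3.

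Suppose that $M$ is not sufficient. The functions $H_i$ and $G_i$ are symmetric in $x_i$ and $F_i$. Hence a principal pivot, with the induced invertible change of $q$, preserves $\mathcal H(q)$ and the residuals along the path. Pivots also commute with sign changes.

By Lemma 4.5 we may therefore assume that $m_{11}=0$, that $Me_1\ge0$, and that for some $j$ exactly one of $m_{1j},m_{j1}$ is nonzero. If $M$ is not row sufficient, we may take $m_{1j}\ne0$. Put $B=\operatorname{supp}Me_1$ and $J=B\cup\{1\}$. The $2\times2$ principal minors give $m_{1i}\le0$ for $i\in B$. Choose $q$ so that $q-M\mathbf 1_B=(-1,1,\dots,1)^T$.

Write $x=\epsilon e^{\pi\lambda/\epsilon}e_1+u$ with $u_1=0$. By (2.2), uniformly for $(\lambda,u)$ near $(1,-\mathbf 1_B)$, we have as $\epsilon\downarrow0$
$$G_1\to(Mu+q)_1+\lambda,\qquad G_i\to u_i+\lambda\ \ (i\in B),\qquad G_i\to u_i\ \ (i\notin J).$$
The limiting affine map vanishes at $(1,-\mathbf 1_B)$. It is nonsingular because $1-\sum_{i\in B}m_{1i}\ge1$. By Brouwer's theorem, $G$ has a zero with $(\lambda,u)$ in any prescribed ball about this point once $\epsilon$ is small. By Lemma 3.2 that zero is $x(\epsilon)$. Hence $H(x(\epsilon))\to-\mathbf 1_J$.

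Let $z^0=e_1-\mathbf 1_B$, so that $H(z^0)=-\mathbf 1_J$. Near $z^0$ we have $H_1(z)=F_1(z)$ and $H_i(z)=z_i$ for $i\ne1$. Take $\tau>0$ small.

If $m_{1j}\ne0=m_{j1}$, then $j\notin J$, and the point
$$z=z^0+\tau\operatorname{sgn}(m_{1j})e_j+\tau^2\mathbf 1_B$$
has $\|H(z)\|<1$. So the limit does not minimize the norm.

If $m_{j1}\ne0=m_{1j}$, then $j\in B$, and $H(z^0+\tau e_j)=-\mathbf 1_J+\tau e_j$. So the limit is not a strict Chebyshev residual. □

**Corollary 4.8** *Let $M$ be sufficient and $q$ arbitrary. Algorithm 1 satisfies $\|H(x^k)-r^*(q)\|=O(k2^{-k})$. Moreover, for all large $k$, every polyhedron $\{z:St(z)\ge0\}$ containing $x^k$ contains a point whose residual is exactly $r^*(q)$.*

**Proof** The rate follows from Theorem 4.3(ii). The map $H$ is affine on each of these finitely many polyhedra, so their images are closed. The images that miss $r^*(q)$ are at positive distance from it. □

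## 5 The Role of the Logarithm

Consider the problem
$$M=\begin{pmatrix}3&-1\\-3&1\end{pmatrix},\qquad q=\begin{pmatrix}-1\\-1\end{pmatrix}.\tag{5.1}$$
The matrix is a positive semidefinite matrix times a positive diagonal matrix, so it is sufficient. Since $F_1+F_2=-2$, every residual has $r_1+r_2\le-2$. Thus $H(0)=(-1,-1)^T$ is the unique least residual in every $\ell_p$ norm with $1<p\le\infty$. The arctangent path reaches it in the limit.

The Tikhonov path solves LCP$(M+\epsilon I,q)$ and satisfies $F(x)=-\epsilon x$ with $x>0$. Its residual tends to $(-\frac12,-\frac32)^T$, which is optimal in none of these norms.

Li and Li also consider the function obtained by deleting the logarithm from (1.2). Its error is at most $2\epsilon/\pi$, so its smoothing equation for (5.1) has no solution when $\epsilon$ is small. More generally, this one example forces the smoothing error to be unbounded and slowly varying.

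**Proposition 5.1** *Let $\psi$ be even, convex and $C^1$, with $\psi(0)=0$ and $\psi'(+\infty)=1$. Put $\omega(s)=\frac12(|s|-\psi(s))$, and use $\psi_\epsilon(t)=\epsilon\psi(t/\epsilon)$ in (1.1). Suppose that, for (5.1) and small $\epsilon$, the smoothing equation has a continuous branch of solutions whose residual tends to $(-1,-1)^T$. Then $\omega(s)\to\infty$ and $\omega(2s)/\omega(s)\to1$ as $s\to\infty$.*

**Proof** On $[0,\infty)$ the function $\omega$ is nondecreasing and $o(s)$. Along the branch, $\epsilon\,\omega(t_i/\epsilon)\to1$ for $i=1,2$. Hence $\omega$ is unbounded and $|t_i|\to\infty$.

Since $F\ge H$ and $F_1+F_2=-2$, the vector $F$ stays bounded. As $x\ge H$, it follows that $t_i\to+\infty$ and $t_2/t_1\to3$. By continuity, $s=t_1/\epsilon$ takes all large values as $\epsilon\downarrow0$. Along the branch, for small $\epsilon$,
$$1\le\frac{\omega(2s)}{\omega(s)}\le\frac{\omega(t_2/\epsilon)}{\omega(t_1/\epsilon)}\to1.\qquad\square$$

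## References

[1] I. Adler, R. W. Cottle and S. Verma, Sufficient matrices belong to L, *Mathematical Programming*, 106 (2006), 391-401.

[2] I. Adler, R. W. Cottle and S. Verma, New characterizations of row sufficient matrices, *Linear Algebra and its Applications*, 430 (2009), 2950-2960.

[3] C. Chen and O. L. Mangasarian, A class of smoothing functions for nonlinear and mixed complementarity problems, *Computational Optimization and Applications*, 5 (1996), 97-138.

[4] X. Chen, L. Qi and D. Sun, Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities, *Mathematics of Computation*, 67 (1998), 519-540.

[5] A. Chiche and J. Ch. Gilbert, How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem, *Journal of Convex Analysis*, 23 (2016), 425-459.

[6] R. Cominetti and J. San Martín, Asymptotic analysis of the exponential penalty trajectory in linear programming, *Mathematical Programming*, 67 (1994), 169-187.

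[7] R. W. Cottle and S.-M. Guu, Two characterizations of sufficient matrices, *Linear Algebra and its Applications*, 170 (1992), 65-74.

[8] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[9] Y.-H. Dai and L. Zhang, The augmented Lagrangian method can approximately solve convex optimization with least constraint violation, arXiv:2111.06194, 2021.

[10] J. Descloux, Approximations in $L^p$ and Chebyshev approximations, *Journal of the Society for Industrial and Applied Mathematics*, 11 (1963), 1017-1026.

[11] M. E.-Nagy and L. A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.

[12] B. C. Eaves, The linear complementarity problem, *Management Science*, 17 (1971), 612-634.

[13] F. Facchinei and C. Kanzow, Beyond monotonicity in regularization methods for nonlinear complementarity problems, *SIAM Journal on Control and Optimization*, 37 (1999), 1150-1161.

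[14] Z.-H. Huang, L. Qi and D. Sun, Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP, *Mathematical Programming*, 99 (2004), 423-441.

[15] E. Kohlberg, On the nucleolus of a characteristic function game, *SIAM Journal on Applied Mathematics*, 20 (1971), 62-66.

[16] Q. Li and D.-H. Li, A smoothing Newton method for nonlinear complementarity problems, *Advanced Modeling and Optimization*, 13 (2011), no. 2.

[17] H. Ma, L. A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

[18] J. J. Moré and W. C. Rheinboldt, On P- and S-functions and related classes of n-dimensional nonlinear mappings, *Linear Algebra and its Applications*, 6 (1973), 45-68.

[19] A. Pazy, Asymptotic behavior of contractions in Hilbert space, *Israel Journal of Mathematics*, 9 (1971), 235-240.

[20] I. W. Sandberg and A. N. Willson, Some theorems on properties of DC equations of nonlinear networks, *Bell System Technical Journal*, 48 (1969), 1-34.

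[21] D. Sun, A regularization Newton method for solving nonlinear complementarity problems, *Applied Mathematics and Optimization*, 40 (1999), 315-339.

[22] H. Väliaho, $P_*$-matrices are just sufficient, *Linear Algebra and its Applications*, 239 (1996), 103-108.
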